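\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb}

\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\NA}{\mathrm{NA}}
\newcommand{\wa}{w^{\A}}
\newcommand{\wn}{w^{\NA}}
\newcommand{\eqd}{\stackrel{\mathcal{D}}{=}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{The price of alternating service}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A server attends two service points, at which customers are prepared before they are served. Vlasiou and Adan showed that a server who has to alternate between the points waits on average at least as long as one who takes the first customer to be ready. We ask how much longer. For independent, generally distributed preparation and service times with finite means, we find an identity that links the two systems. For every preparation time distribution it gives the exact supremum, over all service time distributions, of the ratio of the mean waiting times. This supremum is finite if and only if the mean residual preparation time is bounded. If the preparation time is new better than used, the mean waiting time of the alternating server is at most the harmonic mean of that of the non-alternating server and the mean preparation time. Alternation then costs at most a quarter of the throughput, and this is sharp. With $N\geqslant 3$ points, the ratio of the mean waiting times is bounded over all service times only for bounded preparation times, and the worst throughput ratio for new better than used preparation times is $\log N-\log\log N+O(1)$.
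\end{abstract}

\maketitle

\section{Introduction}
This paper is about the loss that is incurred when a server must visit two service points in turns. Every customer goes through a preparation phase of length $B$, for which the server is not needed, and then through a service of length $A$. New customers are always available, so the server waits only for preparations to finish.

An example shows what we wish to know. An operator inspects the parts that are produced by two automatic machines, and he restarts a machine once its part has been inspected. The parts have to leave in the order in which they were started, so he takes the machines in turns. With a sorting buffer he could go to whichever machine stops first. The running time of a machine is fixed by the technology, but the inspection procedure may change from one order to the next. How much can the buffer gain at most, whatever the inspection times are?

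Vlasiou and Adan \cite{VA} introduced this comparison. They derived the distribution of the waiting time $W^{\A}$ of the alternating server and of the waiting time $W^{\NA}$ of the non-alternating server for Erlang preparation times and mixtures of these. They also proved by coupling that $\e[W^{\A}]\geqslant\e[W^{\NA}]$ for all distributions. Dorsman \textsl{et al.}\ \cite{DPV} extended this inequality to any number of service points. Both papers examine the size of the difference numerically. Each system has also been studied on its own. The alternating one models a picker who works at two carousels; see Park \textsl{et al.}\ \cite{PPF} and Vlasiou \cite{V}. The non-alternating one is the machine repair model; see Tak\'acs \cite{T}, Chapter 5. Explicit solutions in these works require special distributions. To our knowledge, the question of how large the loss can be has not been considered.

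We shall answer it without solving either system. Let $R$ be the remaining preparation time that the non-alternating server finds at the other point when he completes a service. Our starting point is the pair of formulas
\begin{equation}\label{eq:pair}
\e[W^{\NA}]=\e[\min\{R,B\}],\qquad \e[W^{\A}]=\e[\min\{R,\,B+A+W^{\A}\}],
\end{equation}
in which all variables are independent. The first is immediate from the model. The second appears to be new, and it holds for all distributions with finite means. We deduce from it that, for every preparation time distribution,
\begin{equation}\label{eq:main}
\sup_{A}\frac{\e[W^{\A}]}{\e[W^{\NA}]}=\sup_{t}\frac{\e[(B-t)^+]}{\e[\min\{(B-t)^+,B'\}]},
\end{equation}
where $B'$ is an independent copy of $B$. The first supremum is over the service time distributions with $\p[B>A]>0$, and the second is over the numbers $t\geqslant0$ with $\p[B>t]>0$. For the Erlang-$5$ preparation times in the examples of \cite{VA} the value is $256/193$. For lognormal preparation times it is infinite.

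The identity also shows that, if $B$ is new better than used, then
$$
\e[W^{\A}]\leqslant\frac{2\,\e[B]\,\e[W^{\NA}]}{\e[B]+\e[W^{\NA}]}.
$$
The inequality is reversed if $B$ is new worse than used. In the former case the alternating server retains at least $3/4$ of the throughput, and this constant is attained. The idea of bounding idle times through ageing properties is classical for the $GI/G/1$ queue; see Marshall \cite{M}. For a fixed, arbitrary preparation time distribution we determine the worst loss of throughput only up to a constant factor: it is of the order of the Gini index of $B$.

Section \ref{s:model} describes the two systems, and in Section \ref{s:identity} we prove \eqref{eq:pair}. In Section \ref{s:worst} we fix the preparation time and look for the worst service time. Ageing preparation times are the subject of Section \ref{s:ageing}. In Section \ref{s:N} we shall see that the answers are quite different when there are more than two service points. Section \ref{s:num} gives some numerical values.

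\section{The model}\label{s:model}
Let $\{A_n\}$ and $\{B_n\}$ be independent sequences of i.i.d.\ nonnegative random variables with finite means $a\geqslant 0$ and $b>0$. These assumptions hold throughout the paper. We write $x\wedge y=\min\{x,y\}$ and $x^+=\max\{x,0\}$. The superscripts $\A$ and $\NA$ distinguish the two systems, as in \cite{VA}.

Let $D_n$ be the $n$-th departure time, with $D_0=0$. Step $n$ begins at time $D_{n-1}$, when a preparation of length $B_n$ starts at the point that has been vacated. The server waits for a time $W_n$ and then serves a customer for a time $A_n$. The alternating server always waits for the other point, so
\begin{equation}\label{eq:A}
W^{\A}_{n+1}=(B_n-A_n-W^{\A}_n)^+ .
\end{equation}
In the non-alternating system, let $R_n$ be the remaining preparation time at the other point at time $D_{n-1}$. Then
\begin{equation}\label{eq:NA}
W^{\NA}_n=R_n\wedge B_n,\qquad R_{n+1}=(B_n-A_n-R_n)^+ +(R_n-A_n-B_n)^+ .
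\end{equation}
At most one of the last two terms is positive. For lattice distributions these chains may have several stationary distributions, but the choice among them does not affect the means.

\begin{lemma}\label{l:stat}
The chains $\{W^{\A}_n\}$ and $\{R_n\}$ have stationary distributions. In each system, every stationary distribution gives the same mean waiting time $w$, and $\e[D_n]/n\to a+w$ when the chain starts at zero.
\end{lemma}

\begin{proof}
Both chains have the Feller property. Start either of them at zero, and let $\pi_n$ be the average of the laws of its first $n$ states. For \eqref{eq:A} these averages are tight, because $W^{\A}_{n+1}\leqslant B_n$. For \eqref{eq:NA} we have
$$
\e[R_{n+1}-R_n\mid R_n=r]\leqslant \e[(B_n-r)^+]-\e[r\wedge B_n]=b-2\,\e[r\wedge B_n].
$$
Summing over $n$ gives $\int\e[r\wedge B_1]\,\pi_n(dr)\leqslant b/2$, so that $\pi_n([0,K])\geqslant 1/3$ for some $K$ and all $n$. In both cases $\{\pi_n\}$ thus has a nonzero vague limit point $\pi$. If $P$ is the transition kernel, the Feller property gives $\pi P\leqslant\pi$. The two sides have the same finite mass, so $\pi$ is invariant.

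Let $H_n$ be the first time, not before $D_n$, at which the other point is ready. As in \cite{VA},
\begin{align*}
D^{\A}_n&=H^{\A}_{n-1}+A_n, & H^{\A}_n&=\max\{D^{\A}_n,\,D^{\A}_{n-1}+B_n\},\\
D^{\NA}_n&=\min\{H^{\NA}_{n-1},\,D^{\NA}_{n-1}+B_n\}+A_n, & H^{\NA}_n&=\max\{D^{\NA}_n,\,H^{\NA}_{n-1},\,D^{\NA}_{n-1}+B_n\}.
\end{align*}
These maps are nondecreasing and commute with shifts of time. Hence changing the initial state $H_0$ from $0$ to $r$ changes $D_n$ by at most $r$. A stationary start therefore changes $\e[D_n]$ by at most $b$ in the alternating system. In the other system we have $W_i^{\NA}\leqslant B_i$, so the change is at most $\e[R_1\wedge(B_1+\dots+B_n)]$, which is $o(n)$ by uniform integrability. With a stationary start, $\e[D_n]=n(a+w)$.
\end{proof}

From now on $W$ and $R$ have stationary distributions of $\{W^{\A}_n\}$ and $\{R_n\}$ respectively. The variables $A$, $B$, $B'$, $W$ and $R$ are independent, and $B'$ is a copy of $B$. The mean waiting times and their difference are
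$$
\wa=\e[W],\qquad \wn=\e[R\wedge B],\qquad \Delta=\wa-\wn .
$$
Both means are positive if $\p[B>A]>0$. The throughputs are $\theta^{\A}=1/(a+\wa)$ and $\theta^{\NA}=1/(a+\wn)$.

\section{The difference between the mean waiting times}\label{s:identity}
By \eqref{eq:NA}, stationarity of $R$ means that
\begin{equation}\label{eq:tail}
\p[R>x]=\p[B-A-R>x]+\p[R>x+A+B],\qquad x\geqslant0 .
\end{equation}
In other words, $\p[B-A-R>x]=\p[R-A-B\leqslant x<R]$. Integration over $x>u$ gives
\begin{equation}\label{eq:balance}
\e[(B-A-R-u)^+]=\e[(R-u)^+\wedge(A+B)],\qquad u\geqslant0 .
\end{equation}
This does not require $R$ to have a finite mean. The left-hand side is symmetric in $R$ and $u$. If we substitute $W$ for $u$, we can therefore read it as one step of the \emph{alternating} system.

\begin{theorem}\label{th:identity}
For all preparation and service time distributions,
\begin{equation}\label{eq:identity}
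\wa=\e[R\wedge(B+A+W)],
\end{equation}
and consequently
\begin{equation}\label{eq:gap}
\Delta=\e[(R-B)^+\wedge(A+W)].
\end{equation}
\end{theorem}

\begin{proof}
Average \eqref{eq:balance} over $u=W$. Since $(B-A-W)^+\eqd W$ and both are independent of $R$, the left-hand side becomes
$$
\e\bigl[\bigl((B-A-W)^+-R\bigr)^+\bigr]=\e[(W-R)^+]=\wa-\e[R\wedge W].
$$
The right-hand side becomes $\e[R\wedge(B+A+W)]-\e[R\wedge W]$. All terms are finite, so \eqref{eq:identity} follows. Subtracting $\wn=\e[R\wedge B]$ yields \eqref{eq:gap}.
\end{proof}

The inequality $\Delta\geqslant0$ of \cite{VA} can be read off from \eqref{eq:gap}. We also obtain an upper bound and the cases of equality.

\begin{corollary}\label{c:upper}
We have
\begin{equation}\label{eq:upper}
\Delta\leqslant\e[(B-B'-A-R)^+].
\end{equation}
Moreover, $\Delta=0$ if and only if $\p[B>B'+A]=0$.
\end{corollary}

\begin{proof}
The variable $W$ is stochastically smaller than $B$, so \eqref{eq:gap} gives $\Delta\leqslant\e[(R-B')^+\wedge(A+B)]$. Equation \eqref{eq:balance} with $u=B'$ turns this into \eqref{eq:upper}. In particular, $\Delta=0$ if $\p[B>B'+A]=0$.

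Now suppose that $\p[B>B'+A]>0$ and $\Delta=0$. Since $\p[W>0]>0$, equation \eqref{eq:gap} shows that $R$ is bounded by the essential infimum $\beta_0$ of $B$. Hence $R\eqd(B-A-R)^+$. The essential supremum of $B-A$ exceeds $\beta_0$, so $R$ must be bounded away from zero. Therefore $R\eqd B-A-R$. Comparing variances shows that $B$ is constant, which is a contradiction.
\end{proof}

We shall need a few more consequences of \eqref{eq:balance}. Denote its value at $u=0$ by
\begin{equation}\label{eq:gamma}
\gamma=\e[(B-A-R)^+]=\e[R\wedge(A+B)].
\end{equation}
By the second expression and \eqref{eq:identity},
\begin{equation}\label{eq:gammabounds}
\gamma\leqslant\wa\leqslant b\qquad\text{and}\qquad\gamma\leqslant a+\wn .
\end{equation}
The first expression equals $b-\e[B\wedge(A+R)]$. Hence
$$
b=\e[R\wedge(A+B)]+\e[B\wedge(A+R)]=2\wn+\e[A\wedge|R-B|],
$$
which gives the elementary bounds
\begin{equation}\label{eq:basic}
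b-a\leqslant2\wn\leqslant b .
\end{equation}

\section{The worst service time distribution}\label{s:worst}
In this section the distribution of $B$ is fixed and that of $A$ varies. Two indices of $B$ will appear:
$$
G=\frac{\e[(B-B')^+]}{b},\qquad
\kappa=\sup_{t\geqslant0:\ \p[B>t]>0}\frac{\e[(B-B'-t)^+]}{\e[(B-t)^+]}.
$$
The first is the Gini index. Taking $t=0$ shows that $0\leqslant G\leqslant\kappa\leqslant1$.

\subsection{Mean waiting times}
The following theorem is formula \eqref{eq:main}, with the convention $1/0=\infty$.

\begin{theorem}\label{th:ratio}
For every preparation time distribution,
$$
\sup_A\frac{\wa}{\wn}=\frac1{1-\kappa},
$$
where the supremum is over all service time distributions with a finite mean and $\p[B>A]>0$. Service times that take only two values give the same supremum.
\end{theorem}

\begin{proof}
We have to show that $\sup_A\Delta/\wa=\kappa$. Condition on $A+R$ in \eqref{eq:upper}, and use \eqref{eq:gamma} and \eqref{eq:gammabounds}. This gives
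\begin{equation}\label{eq:kappa}
\Delta\leqslant\kappa\,\e[(B-A-R)^+]=\kappa\gamma\leqslant\kappa\wa .
\end{equation}

For the converse, fix $t\geqslant0$ with $\p[B>t]>0$, and let
\begin{equation}\label{eq:twopoint}
\p[A=t]=\varepsilon,\qquad\p[A=M]=1-\varepsilon,
\end{equation}
where $0<\varepsilon<1$ and $M>t$. By \eqref{eq:gamma} we have $(1-\varepsilon)M\,\p[R>M]\leqslant\gamma\leqslant b$. The chain \eqref{eq:NA} moves to zero whenever $A_n=M$, $R_n\leqslant M$ and $B_n\leqslant M$. Therefore
$$
\p[R=0]\geqslant(1-\varepsilon)\bigl(1-\p[R>M]-\p[B>M]\bigr)\geqslant1-\varepsilon-\frac{2b}{M}.
$$
If $R_n=0$ and $A_n=t$, the chain moves to $(B_n-t)^+$. We keep only this part of the distribution of $R$ in \eqref{eq:gap}, and we use that $A+W\geqslant M$ with probability at least $1-\varepsilon$. Then
\begin{equation}\label{eq:lower}
\Delta\geqslant\varepsilon(1-\varepsilon)\Bigl(1-\varepsilon-\frac{2b}{M}\Bigr)\,\e[(B-B'-t)^+\wedge M].
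\end{equation}
On the other hand,
$$
\wa\leqslant\e[(B-A)^+]\leqslant\varepsilon\,\e[(B-t)^+]+\e[(B-M)^+].
$$
Divide \eqref{eq:lower} by this bound, and let first $M\to\infty$ and then $\varepsilon\to0$. We find that $\sup_A\Delta/\wa\geqslant\e[(B-B'-t)^+]/\e[(B-t)^+]$, and $t$ was arbitrary.
\end{proof}

To evaluate $\kappa$, let $m(t)=\e[B-t\mid B>t]$ be the mean residual preparation time, with $m(t)=0$ if $\p[B>t]=0$. Put $m^*=\sup_{t\geqslant0}m(t)$. Recall that $B$ is \emph{new better than used in expectation} (NBUE) if $m^*\leqslant b$; see Barlow and Proschan \cite{BP} for this and the other ageing notions that we use.

\begin{corollary}\label{c:mrl}
The supremum in Theorem \ref{th:ratio} satisfies
\begin{equation}\label{eq:mrl}
\frac{m^*}{b}\leqslant\frac1{1-\kappa}\leqslant\frac1{1-\e[e^{-B/m^*}]},
\end{equation}
so it is finite if and only if $m$ is bounded. Furthermore:
\begin{itemize}
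\item[(i)] if $m$ is nonincreasing, it equals $1/(1-G)=b/\e[B\wedge B']$;
\item[(ii)] if $m$ is nondecreasing, it equals the upper bound in \eqref{eq:mrl};
\item[(iii)] if $B$ is NBUE, it is at most $2$, which is its value for exponential $B$.
\end{itemize}
\end{corollary}

\begin{proof}
The lower bound follows from
$$
(1-\kappa)\,\e[(B-t)^+]\leqslant\e[(B-t)^+\wedge B']\leqslant b\,\p[B>t].
$$
Where $\e[(B-t)^+]$ is positive, its logarithmic derivative is $-1/m(t)$ almost everywhere. Hence
$$
\frac{\e[(B-B'-t)^+]}{\e[(B-t)^+]}=\e\Bigl[\exp\Bigl(-\int_t^{t+B'}\frac{du}{m(u)}\Bigr)\Bigr].
$$
This gives the upper bound. It also shows that the supremum defining $\kappa$ is attained at $t=0$ in case (i) and approached as $t\to\infty$ in case (ii). In case (iii) we have $\e[(B-t)^+]\leqslant be^{-t/b}$. Thus $B$ is smaller in the convex order than an exponential variable with mean $b$, and $\kappa\leqslant\e[e^{-B/b}]\leqslant1/2$. Both inequalities are equalities for exponential $B$.
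\end{proof}

\subsection{Throughput}
A large ratio of the waiting times need not mean a large loss of throughput, since both waiting times may be small compared with the service times. The worst loss of throughput is governed by $G$ rather than by $\kappa$.

\begin{theorem}\label{th:gini}
For every preparation time distribution,
$$
1+\frac G{73}\leqslant\sup_A\frac{\theta^{\NA}}{\theta^{\A}}\leqslant1+\min\{\kappa,2G\},
$$
where the supremum is over all service time distributions with a finite mean.
\end{theorem}

\begin{proof}
We have $\theta^{\NA}/\theta^{\A}=1+\Delta/(a+\wn)$. Let $S=\sup_A\Delta/(a+\wn)$. From \eqref{eq:kappa} and \eqref{eq:gammabounds} we get $S\leqslant\kappa$. By \eqref{eq:upper} we have $\Delta\leqslant Gb$, and by \eqref{eq:basic} we have $a+\wn\geqslant b/2$. Hence $S\leqslant2G$.

For the lower bound we try two service times. If $A=0$, then $\wn=b/2$ and $W\eqd(B-W)^+$. By Jensen's inequality and $\wa\leqslant b$,
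$$
2\wa=\e[\max\{B',W\}]=b+\e[(B-B'-W)^+]\geqslant b+\e[(B-B'-b)^+].
$$
So $bS\geqslant\e[(B-B'-b)^+]$. Next take \eqref{eq:twopoint} with $t=0$, $\varepsilon=1/2$ and $M=8b$. Then $a+\wn\leqslant9b/2$, and \eqref{eq:lower} gives $16\Delta\geqslant\e[(B-B')^+\wedge b]$. So $72\,bS\geqslant\e[(B-B')^+\wedge b]$. The sum of the two bounds is $73\,bS\geqslant Gb$.
\end{proof}

\begin{remark}
We do not claim that the constants in Theorem \ref{th:gini} are optimal, and we do not know the exact supremum for a general fixed $B$. The next section gives its exact maximum over a standard class of preparation times.
\end{remark}

\section{Ageing preparation times}\label{s:ageing}
The preparation time is \emph{new better than used} (NBU) if
\begin{equation}\label{eq:nbu}
\p[B>x+y]\leqslant\p[B>x]\,\p[B>y],\qquad x,y\geqslant0,
\end{equation}
and \emph{new worse than used} (NWU) if the reverse inequality holds. Erlang, uniform and deterministic distributions are NBU, and hyperexponential distributions are NWU. The exponential distribution is both.

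\begin{theorem}[Harmonic mean inequality]\label{th:harmonic}
If $B$ is NBU, then for every service time distribution
\begin{equation}\label{eq:harmonic}
\wa\leqslant\frac{2b\,\wn}{b+\wn}.
\end{equation}
If $B$ is NWU, the reverse inequality holds.
\end{theorem}

\begin{proof}
Let $S_k$ be the sum of $k$ independent copies of $A+B$, independent of all other variables. Since $b>0$, we have $\p[R>x+S_k]\to0$ as $k\to\infty$. Iterating \eqref{eq:tail} therefore gives
$$
\p[R>x]=\sum_{k=0}^\infty\p[B>x+A+R+S_k].
$$
Let $B$ be NBU. Applying \eqref{eq:nbu} to each term, we obtain
\begin{equation}\label{eq:inherit}
\p[R>x+y]\leqslant\p[R>x]\,\p[B>y],\qquad x,y\geqslant0 .
\end{equation}
Together with \eqref{eq:gap} this yields
\begin{equation}\label{eq:step1}
\begin{aligned}
\Delta&=\int_0^\infty\p[R>B+y]\,\p[A+W>y]\,dy\\
&\leqslant\p[R>B]\;\e[B\wedge(A+W)]=\p[R>B]\,(b-\wa),
\end{aligned}
\end{equation}
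where the last equality holds because $\wa=\e[(B-A-W)^+]$.

Integrating \eqref{eq:nbu} over $y$ gives $\e[(B-r)^+]\leqslant b\,\p[B>r]$, that is, $b\,\p[B\leqslant r]\leqslant\e[r\wedge B]$. Passing to left limits in $r$, we get
\begin{equation}\label{eq:step2}
b\,\p[B<r]\leqslant\e[r\wedge B],
\end{equation}
and at $r=0$ both sides vanish. Averaging over $r=R$ gives $b\,\p[R>B]\leqslant\wn$. Thus $b(\wa-\wn)\leqslant\wn(b-\wa)$, which is \eqref{eq:harmonic}. If $B$ is NWU, then \eqref{eq:inherit}, \eqref{eq:step1} and \eqref{eq:step2} are all reversed.
\end{proof}

For exponential $B$ we have equality in \eqref{eq:harmonic} and in \eqref{eq:inherit}. Then $R$ is either zero or exponential with mean $b$, and so $|R-B|$ is exponential with mean $b$. It follows that $\p[R>0]=\e[e^{-A/b}]$ and $\wn=\frac b2\,\e[e^{-A/b}]$. Constant service times already produce every value of $\wn$ in $(0,b/2]$. In view of \eqref{eq:basic}, the bound \eqref{eq:harmonic} is thus attained for every possible positive value of $\wn$.

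\begin{corollary}\label{c:43}
If $B$ is NBU, then for every service time distribution
$$
\theta^{\A}\geqslant\tfrac34\,\theta^{\NA}\qquad\text{and}\qquad\Delta\leqslant(3-2\sqrt2)\,b .
$$
The first bound is attained if and only if $A=0$ almost surely and $B$ is exponential. The second is attained when $B$ is exponential and $\e[e^{-A/b}]=2\sqrt2-2$. If $B$ is NWU, then $\wa\geqslant\frac43\wn$ for every service time distribution.
\end{corollary}

\begin{proof}
Write $w=\wn$. By \eqref{eq:basic} we have $w\leqslant b/2$ and $a+w\geqslant b-w$. The statement for NWU distributions follows at once. For NBU distributions, \eqref{eq:harmonic} says that $\Delta\leqslant w(b-w)/(b+w)$. The maximum of this function is $(3-2\sqrt2)b$, at $w=(\sqrt2-1)b$. Moreover,
$$
\frac{\theta^{\NA}}{\theta^{\A}}=1+\frac{\Delta}{a+w}\leqslant1+\frac{w}{b+w}\leqslant\frac43 .
$$
The formulas for exponential $B$ show that the bounds are attained in the stated cases.

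Conversely, suppose that the throughput ratio is $4/3$. Then $w=b/2$, $a=0$, and equality holds in \eqref{eq:harmonic}. By Lemma \ref{l:stat} we may work with any stationary distribution of $R$. For $A=0$, the recursion \eqref{eq:NA} is the classical reflected walk $R_{n+1}=|R_n-B_n|$, for which the density $\p[B>r]/b$ is stationary. Indeed, with this density,
$$
b\,\p[|R-B|>x]=\e[(B-B'-x)^+]+\e[(B-x)^+\wedge B']=\e[(B-x)^+].
$$
Since $b-\wa=b/3>0$, equality in \eqref{eq:harmonic} forces equality in \eqref{eq:step2} for almost every $r$ with $\p[B>r]>0$. So the function $f(r)=\e[(B-r)^+]$ satisfies $f=-bf'$ almost everywhere, and $B$ is exponential.
\end{proof}

\section{More than two service points}\label{s:N}
Now let there be $N$ service points, as in Dorsman \textsl{et al.}\ \cite{DPV}. The superscript $\A$ refers to a server who visits them cyclically, and $\NA$ to a server who takes the customers in the order in which they become ready. Steps are numbered as in Section \ref{s:model}. At time zero the preparation $B_1$ starts, and the other $N-1$ points are ready.

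After step $n$, either system is described by $D_n$ and by the $N-1$ first times, not before $D_n$, at which the other points are ready. As in Lemma \ref{l:stat}, this description evolves by nondecreasing maps that commute with shifts of time. It dominates the initial state shifted by $D_n$, so $\e[D_{n+k}]\geqslant\e[D_n]+\e[D_k]$. By Fekete's lemma we may define the throughput and the mean waiting time by
$$
\frac1\theta=a+w=\lim_{n\to\infty}\frac{\e[D_n]}n=\sup_{n}\frac{\e[D_n]}n .
$$
The first $N-1$ waiting times are zero, and
\begin{equation}\label{eq:WN}
W_N^{\A}=\Bigl(B_1-\sum_{j=1}^{N-1}A_j\Bigr)^+,\qquad
W_N^{\NA}=\min_{1\leqslant i\leqslant N}\Bigl(B_i-\sum_{j=i}^{N-1}A_j\Bigr)^+ .
\end{equation}
The cyclic server performs $N-1$ services between two visits to the same point, so $\e[W_n^{\A}]\leqslant\e[W_N^{\A}]$ for all $n$. Taking also $n=N$ in the supremum, we obtain
\begin{equation}\label{eq:sandwich}
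\frac{\e[W_N^{\A}]}N\leqslant\wa\leqslant\e[W_N^{\A}],\qquad\wn\geqslant\frac{\e[W_N^{\NA}]}N .
\end{equation}

\subsection{Mean waiting times}
The criterion of Corollary \ref{c:mrl} is special to two service points. With three, even exponential preparation times allow an arbitrarily large ratio.

\begin{theorem}\label{th:Nwait}
Let $N\geqslant3$ and fix the preparation time distribution. There is a finite $C$ such that $\wa\leqslant C\wn$ for all service time distributions if and only if $B$ is bounded.
\end{theorem}

\begin{proof}
Suppose that the essential supremum $\beta$ of $B$ is finite, and put $\delta=1/(2N-2)$. Consider the event that $A_1=\max_{j<N}A_j$ and that $B_i>(1-\delta)\beta$ for $2\leqslant i\leqslant N$. If it occurs and $W_N^{\A}>0$, then $A_2+\dots+A_{N-1}\leqslant(1-2\delta)\beta$. The terms with $i\geqslant2$ in \eqref{eq:WN} are then at least $\delta\beta$, so $W_N^{\NA}\geqslant\delta W_N^{\A}$. Since $W_N^{\A}$ is symmetric in $A_1,\dots,A_{N-1}$, it follows that
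$$
\e[W_N^{\NA}]\geqslant\frac{\delta}{N-1}\,\p[B>(1-\delta)\beta]^{N-1}\,\e[W_N^{\A}].
$$
Now \eqref{eq:sandwich} provides the constant $C$.

Suppose next that $B$ is unbounded, and let $A$ be as in \eqref{eq:twopoint}. In the non-alternating system, call step $k$ \emph{long} if $A_k=M$. Call it \emph{bad} if it is long and some other point is not ready at time $D_k$. The unfinished preparation has then been running throughout the $k$-th service. Hence at most $(B_1+\dots+B_n)/M$ of the first $n$ steps are bad.

For $n>N$ we bound $\e[W_n^{\NA}]$ by looking at the steps $n-N,\dots,n-1$. The event that none of them is long, or that one of them is bad, is independent of $B_n$. Since $W_n^{\NA}\leqslant B_n$, this event contributes at most
$$
b\,\varepsilon^N+b\sum_{k=n-N}^{n-1}\p[\text{step $k$ is bad}].
$$
Outside this event, let $k$ be the last long step among them. At time $D_k$ the system is back in its initial state. If $k>n-N$, then $W_n^{\NA}=0$. If $k=n-N$, then $W_n^{\NA}$ has the form \eqref{eq:WN} with all service times equal to $t$. The indices $i=1$ and $i=N-1$ in that minimum are distinct, because $N\geqslant3$. So this case contributes at most $\varepsilon^{N-1}h\,\p[B>t]$, where $h=\e[(B-(N-1)t)^+]>0$. Averaging over $n$, and using \eqref{eq:sandwich} for the cyclic server, we find
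$$
\wn\leqslant\varepsilon^{N-1}h\,\p[B>t]+b\,\varepsilon^N+\frac{Nb^2}M,\qquad\wa\geqslant\frac{\varepsilon^{N-1}h}N .
$$
Let first $M\to\infty$ and then $\varepsilon\to0$. This gives $\inf_A\wn/\wa\leqslant N\,\p[B>t]$ for every $t$, so the infimum is zero.
\end{proof}

\subsection{Throughput}
Let $L_n$ be the largest sum $\sum_{i\in I}B_i$ over the sets $I\subseteq\{1,\dots,n\}$ whose elements are at least $N$ apart, with $L_n=0$ for $n\leqslant0$. This is a maximum weight independent set; such problems are studied by Gamarnik \textsl{et al.}\ \cite{GNS}, and a link between cyclic service and random graphs is noted in \cite{DPV}. We have
\begin{align*}
L_n&=\max\{L_{n-1},\,L_{n-N}+B_n\}, && n\geqslant1,\\
D^{\A}_n&=\max\{D^{\A}_{n-1},\,D^{\A}_{n-N}+B_{n-N+1}\}+A_n, && n\geqslant N.
\end{align*}
By induction, $D^{\A}_n\leqslant L_{n-N+1}+A_1+\dots+A_n$, with equality if $A=0$. So $\lambda=\lim_n\e[L_n]/n$ exists, $\lambda\leqslant b$, and
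\begin{equation}\label{eq:cyc}
1/\theta^{\A}\leqslant a+\lambda,\qquad\text{with equality if $A=0$.}
\end{equation}

In the non-alternating system, fewer than $N$ of the preparations $B_1,\dots,B_n$ are unfinished at time $D_n^{\NA}$. Counting the time used at the $N$ points gives
$$
ND_n^{\NA}\geqslant\sum_{i=1}^n(A_i+B_i)-N\max_{i\leqslant n}B_i ,
$$
and the last term has mean $o(n)$. If $A=0$, then all points are preparing at all times, so $ND^{\NA}_n\leqslant B_1+\dots+B_n$. Hence
\begin{equation}\label{eq:dyn}
1/\theta^{\NA}\geqslant\max\{a,\,(a+b)/N\},\qquad\text{with equality if $A=0$.}
\end{equation}

\begin{theorem}\label{th:Nthroughput}
With $N$ service points, the supremum of $\theta^{\NA}/\theta^{\A}$ over all preparation and service time distributions is $N$. If the preparation time is restricted to the NBU class, or to the NBUE class, the supremum is
$$
\log N-\log\log N+O(1),\qquad N\to\infty .
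$$
\end{theorem}

\begin{proof}
By \eqref{eq:cyc} and \eqref{eq:dyn}, the ratio is at most $\min\{N,\,1+N\lambda/b\}$, and it equals $N\lambda/b$ if $A=0$. It remains to estimate $\lambda$.

For the lower bounds, scan the indices in increasing order. Select an index $i$ when $B_i>t$, and then skip the next $N-1$ indices. By the renewal reward theorem,
$$
\lambda\geqslant\frac{\e[B\mid B>t]}{N-1+1/\p[B>t]} .
$$
If $\p[B=1]=p=1-\p[B=0]$ and $t=0$, this gives $N\lambda/b\geqslant N/(1+(N-1)p)$, which tends to $N$ as $p\to0$. If $B$ is exponential with mean one, $N\geqslant3$ and $t=\log N-\log\log N$, it gives $N\lambda\geqslant(t+1)/(1+1/\log N)\geqslant t$.

For the upper bound, let $B$ be NBUE with $b=1$; this covers the NBU class. The variable $L_n$ is convex in each $B_i$. By the convex ordering in the proof of Corollary \ref{c:mrl}, we may therefore assume that $B$ is exponential. We use a block argument of the kind that is standard in last passage percolation. Let $K$ be the least positive integer with $K4^{K-2}\geqslant N$, and put $\sigma=\lfloor N/K\rfloor$, which is positive for large $N$. Then
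\begin{equation}\label{eq:K}
K\log4=\log N-\log\log N+O(1),\qquad N/\sigma=K+o(1).
\end{equation}
Split the indices into consecutive blocks of length $\sigma$, and let $\hat B_j$ be the largest $B_i$ in block $j$. Indices that are at least $N$ apart lie in blocks that are at least $K$ apart. Hence $L_{n\sigma}\leqslant\hat L_n$, where
$$
\hat L_n=\max\{\hat L_{n-1},\,\hat L_{n-K}+\hat B_n\}\quad(n\geqslant1),\qquad\hat L_n=0\quad(n\leqslant0).
$$
From $\p[\hat B_n>x]\leqslant\min\{1,\sigma e^{-x}\}$ we get $\e[e^{\hat B_n/2}]\leqslant2\sqrt\sigma\leqslant2^{K-1}$. So $z_n=\e[e^{\hat L_n/2}]$ satisfies $z_n\leqslant z_{n-1}+2^{K-1}z_{n-K}$, and by induction $z_n\leqslant2^{n+K}$ for $n\geqslant-K$. Jensen's inequality gives $\e[\hat L_n]\leqslant(n+K)\log4$. Thus $N\lambda\leqslant(N/\sigma)\log4$, and \eqref{eq:K} completes the proof.
\end{proof}

\section{Numerical results}\label{s:num}
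We return to two service points and evaluate the worst ratio of the mean waiting times for some common preparation times. Erlang and uniform distributions fall under Corollary \ref{c:mrl}(i). The Gini index of the Erlang-$n$ distribution is $\binom{2n}{n}4^{-n}$, so in this case
$$
\sup_A\frac{\wa}{\wn}=\frac{4^n}{4^n-\binom{2n}{n}}=1+\frac1{\sqrt{\pi n}}+O\Bigl(\frac1n\Bigr).
$$
Hyperexponential distributions fall under Corollary \ref{c:mrl}(ii). We use two phases with balanced means, that is, with probabilities $p_1\geqslant p_2$ and rates $2p_1/b$ and $2p_2/b$. Then $m^*=b/(2p_2)$ and $\kappa=p_1^2+p_2/2$. Table \ref{tab} lists the resulting values against the squared coefficient of variation $c_B^2$.

\begin{table}[ht]
\begin{center}
\begin{tabular}{lcccc}
\hline
Preparation time & $c_B^2$ & $G$ & $\kappa$ & $\sup_A \wa/\wn$\\
\hline
Erlang-$10$ & $0.1$ & $0.176$ & $0.176$ & $1.214$\\
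Erlang-$5$ & $0.2$ & $0.246$ & $0.246$ & $1.326$\\
Uniform on $[0,2b]$ & $1/3$ & $0.333$ & $0.333$ & $1.500$\\
Erlang-$2$ & $0.5$ & $0.375$ & $0.375$ & $1.600$\\
Exponential & $1$ & $0.500$ & $0.500$ & $2.000$\\
Hyperexponential & $2$ & $0.583$ & $0.728$ & $3.672$\\
Hyperexponential & $4$ & $0.650$ & $0.844$ & $6.396$\\
\hline
\end{tabular}
\end{center}
\caption{The worst ratio of the mean waiting times for two service points.}
\label{tab}
\end{table}

For Erlang-$5$ preparation times, alternation lengthens the mean waiting time by less than a third, whatever the service times are. In the table the worst ratio increases with $c_B^2$, but it is not determined by two moments. A lognormal preparation time has an unbounded mean residual life, so its worst ratio is infinite however small its variance is. Its loss of throughput, on the other hand, is small when $c_B^2$ is small, by Theorem \ref{th:gini}.

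\begin{thebibliography}{9}

\bibitem{BP}
R.~E. Barlow and F.~Proschan, \emph{Statistical Theory of Reliability and Life Testing}, Holt, Rinehart and Winston, New York, 1975.

\bibitem{DPV}
J.~L. Dorsman, N.~Perel and M.~Vlasiou, Server waiting times in infinite supply polling systems with preparation times, \emph{Probab. Engrg. Inform. Sci.} \textbf{30} (2016), 153--184.

\bibitem{GNS}
D.~Gamarnik, T.~Nowicki and G.~Swirszcz, Maximum weight independent sets and matchings in sparse random graphs. Exact results using the local weak convergence method, \emph{Random Structures Algorithms} \textbf{28} (2006), 76--106.

\bibitem{M}
K.~T. Marshall, Some inequalities in queuing, \emph{Oper. Res.} \textbf{16} (1968), 651--665.

\bibitem{PPF}
B.~C. Park, J.~Y. Park and R.~D. Foley, Carousel system performance, \emph{J. Appl. Probab.} \textbf{40} (2003), 602--612.

\bibitem{T}
L.~Tak\'acs, \emph{Introduction to the Theory of Queues}, Oxford University Press, New York, 1962.

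\bibitem{V}
M.~Vlasiou, A non-increasing Lindley-type equation, \emph{Queueing Syst.} \textbf{56} (2007), 41--52.

\bibitem{VA}
M.~Vlasiou and I.~J.~B.~F. Adan, An alternating service problem, \emph{Probab. Engrg. Inform. Sci.} \textbf{19} (2005), 409--426; arXiv:1404.5534.

\end{thebibliography}

\end{document}
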